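# Random Near-Zero-Sum Games: Logarithmic Gradient Complexity without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast gradient methods for near-zero-sum games rely on monotonicity. In a matrix game with a transaction fee, this requires a regularizer that dominates the fee and moves the equilibrium. We remove this requirement for random games. Suppose the payoff pairs of an $n\times n$ game are i.i.d., sub-Gaussian and negatively correlated, so that payoffs against diffuse strategies vary on the scale $1/\sqrt n$. For every fixed $\varepsilon>0$, we find an $\varepsilon/\sqrt n$-approximate Nash equilibrium with $O(\log n)$ gradient queries and no regularization of the game. The result covers every fee up to 100%. The algorithm differentiates each utility with respect to the opponent's strategy, and this is necessary. For Gaussian payoffs, a method that sees only the players' own gradients needs $\Omega(n)$ queries for the same task, however small the fixed departure from zero-sum.

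## 1 Introduction

Zero-sum games can be solved quickly by gradient methods (Nemirovski, 2004), whereas general bimatrix games are PPAD-complete (Chen, Deng and Teng, 2009). Luo, Stich and Chatterjee (2025) asked how much of the zero-sum theory survives in games that are only close to zero-sum. They obtained accelerated rates under monotonicity, and tested them on random matrix games with transaction fees.

In theory, monotonicity is the obstacle. A generic matrix game that is not zero-sum is not monotone. For random games, statistical physics predicts that learning turns chaotic once the regularization is small, at any distance from zero-sum (Opper and Diederich, 1992; Galla and Farmer, 2013).

In applications, the fee belongs to the game and the regularizer does not. One wants an equilibrium of the game as it is played.

**Our contributions.** We show that gradient methods can solve these games, provided they use the whole gradient.

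- *Main result.* For every negative payoff correlation and every fixed $\varepsilon$, $O(\log n)$ gradient queries give Nash gap $\varepsilon/\sqrt n$ (Theorem 1).
- *Lower bound.* Methods that use only the players' own gradients need $\Omega(n)$ queries (Theorem 2). They include extragradient, optimistic gradient descent and mirror-prox.
- *Applications.* Theorem 1 covers all transaction fees, and all cooperation incentives that are weaker than the competition.

## 2 Definitions, previous results, and the new problem class

### 2.1 Basic definitions

The players choose probability vectors $x,y\in\mathbb R^n$ and maximize $u_1=x^\top Ay$ and $u_2=x^\top By$. The Nash gap is
$$\operatorname{gap}(x,y)=\max_i(Ay)_i-x^\top Ay+\max_j(B^\top x)_j-x^\top By .$$
A pair is *$D$-diffuse* if $\|x\|_2,\|y\|_2\le D/\sqrt n$.

A *gradient query* returns $\nabla u_1=(Ay,A^\top x)$ and $\nabla u_2=(By,B^\top x)$. This is the oracle of Luo, Stich and Chatterjee. An *own-gradient query* returns only $Ay$ and $B^\top x$, which is what variational inequality methods use. In a zero-sum game the two oracles are equivalent.

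**Notation.** For vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are normalized by the dimension, and $\|\cdot\|_2$ is the Euclidean norm. For random variables, $\|\cdot\|$ is the $L^2$ norm. For matrices it is the operator norm. "With high probability" means with probability tending to one as $n\to\infty$.

Put
$$J=\frac1{\sqrt n}\begin{pmatrix}0&A\\B^\top&0\end{pmatrix}.$$
By linearity, two gradient queries give $Jz$ and $J^\top z$ for any $z\in\mathbb R^{2n}$. We call the two halves of $z=(z^1,z^2)$ its *sides*.

Suppose $z\ge0$ has side means $\bar z^1,\bar z^2>0$ and $Jz\le\lambda\mathbf 1$. Normalizing the sides gives a pair with
$$\operatorname{gap}(x,y)\le\frac{2\langle z,\lambda\mathbf 1-Jz\rangle}{\sqrt n\,\bar z^1\bar z^2}.\tag{1}$$

### 2.2 Previous results

Let $\beta=\|A+B\|/2$. Luo, Stich and Chatterjee solve regularized matrix games at a linear rate when the geometric mean of the two regularization moduli is at least $2\beta$. Classical methods (Tseng, 1995) also need the regularizer to restore monotonicity.

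For the random games defined below, $\beta$ has order $\sqrt n$. Such a regularizer shifts the players' marginal payoffs by order $1/\sqrt n$, which is the scale of the game itself. These results therefore give no route to gap $\varepsilon/\sqrt n$ for arbitrary $\varepsilon$.

Random games with independent payoffs have equilibria of small support (Bárány, Vempala and Vetta, 2007). With positively correlated Gaussian payoffs they have pure equilibria, which disappear under negative correlation (Rinott and Scarsini, 2000). In the negative case, Berg and Weigt (1999) predict exponentially many equilibria. We know of no earlier polynomial-time algorithm that attains gap $\varepsilon/\sqrt n$ for every $\varepsilon$ at any correlation in $(-1,0)$.

### 2.3 The new problem class

**Assumption 1 (Random near-zero-sum game).** The pairs $(A_{ij},B_{ij})$ are i.i.d. from a fixed, known sub-Gaussian law. Both coordinates have mean $0$ and variance $1$, and their correlation is $-\kappa$ with $\kappa\in(0,1)$.

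The means and variances are only a normalization. The limit $\kappa=1$ is the zero-sum case.

## 3 Algorithm and convergence analysis

### 3.1 Algorithm

Each pure strategy has a weight $m$ and an excess payoff $h$. At an equilibrium, $(h,m)$ lies on the corner $\{h\le0,\ m\ge0,\ hm=0\}$.

We start on a smooth curve and sharpen it towards this corner. Ordinary path following stalls when its Jacobian becomes singular. From then on we take random steps in the approximate kernel of the Jacobian. To second order, these steps displace the curve in proportion to its curvature. We choose the initial curve so that this motion ends at the corner.

**The flow.** Fix a small $\mu>0$. Let $\varphi$ be smooth and convex, with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[\mu,\infty)$. Let $(v_t,\omega_t)_{t\in[0,1]}$ be a Lipschitz path in
$$\mathcal K=\{(v,\omega):v\ge0,\ v^2\le\omega\le1\},$$
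and set
$$\eta_t=\sqrt{\omega_t-v_t^2},\qquad Q_t(a)=1+2v_ta+\omega_ta^2=(1+v_ta)^2+\eta_t^2a^2 .$$
The curves $m=F(t,h)$ solve
$$\partial_tF+\frac{\partial_h^2F}{2Q_t(\partial_hF)}=0,\qquad F(1,h)=\sqrt\mu+\mu h+\frac{\varphi(h)}\mu .\tag{2}$$

Let $Z,N$ be independent standard Brownian motions. Given $m_0$, start at the point $h_0$ with $F(0,h_0)=m_0$, and at $w_0=0$. With $a_t=\partial_hF(t,h_t)$ and $Q=Q_t(a_t)$, define
$$dh=\frac{(1+va)\,dZ+\eta a\,dN}{Q},\qquad dw=a\,\frac{(1+va)\,dN-\eta a\,dZ}{Q},\qquad m_t=F(t,h_t).$$
Itô's formula and direct calculation give
$$dm=a\,dh,\qquad dh=dZ-v\,dm+\eta\,dw,\tag{3}$$
$$d[h]=\frac{dt}Q,\qquad d[m]=d[w]=\frac{a^2}Q\,dt,\qquad d[m,w]=0.\tag{4}$$
Finally, put
$$\chi_t=\mathbb E\frac{a(1+va)}Q,\qquad \Psi(t)=\mathbb Em_t^2,\qquad\text{so that}\qquad \Psi'(t)=\mathbb E\frac{a^2}Q .$$

**Query plans.** Let $\zeta$ be a sequence of independent standard Gaussians, called the *seed*. Let $(\xi_r,\xi'_r)_{r\le K}$ be pairs of standard Gaussians with correlation $-\kappa$, independent of each other and of the seed.

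A *plan* is an orthonormal family $e_1,\dots,e_K$ in $L^2$ in which $e_r$ is a function of $\zeta$ and $(\xi_j,\xi_j')_{j<r}$. On its span, define
$$\mathcal Je_r=\xi_r+\sum_{j<r}\mathbb E[e_r\xi'_j]\,e_j .$$
The algorithm executes a plan coordinate by coordinate, then repairs the violated inequalities. Write $H=\binom{-\mathrm{Id}}{J}$.

> **Algorithm 1 (Curvature-Flow Message Passing).**
> *Input:* a polynomial plan $(e_r)$, coefficients $(c_r)$, and scalars $\lambda,\mu,\theta$, all independent of $n$.
>
> 1. Draw an independent seed for each of the $2n$ coordinates.
> 2. For $r=1,\dots,K$, evaluate $e_r$ coordinatewise to obtain $\mathbf e_r$, and set
> $$\boldsymbol\xi_r=J\mathbf e_r-\sum_{j<r}\mathbb E[e_r\xi_j']\,\mathbf e_j,\qquad \boldsymbol\xi'_r=J^\top\mathbf e_r-\sum_{j<r}\mathbb E[e_r\xi_j]\,\mathbf e_j .$$
> 3. Set $z_0=\sum_rc_r\mathbf e_r$ and $b=(-\sqrt\mu\,\mathbf 1,\lambda\mathbf 1)$.
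> 4. For $k=0,\dots,\lceil\log_2n\rceil-1$, set
> $$z_{k+1}=z_k-H^\top\big(Hz_k-b-(2-2^{-k})\theta\mathbf 1\big)_+ .$$
> 5. Return the two sides of the last iterate, each normalized to sum to one.

### 3.2 Convergence analysis

Complete proofs are in Appendix B. The central step is to find a path $(v,\omega)$ that agrees with the process it generates.

**Lemma 1 (Self-consistent flow).** There are $c,C>0$, depending only on $\kappa$, with the following property. For all small $\mu$, there exist a Lipschitz path $(v,\omega)$, a value $m_0\in[c,1]$ and a time $t^*\in(0,1]$ such that:

1. At all times,
$$v=\kappa\chi,\qquad\Psi'\le1,\qquad\eta\,(1-\Psi')=0.\tag{5}$$
2. On $[0,t^*)$, we have $\Psi(t)>t$, $\eta=0$, and $v$ is constant. On $[t^*,1]$, we have $\Psi(t)=t$.
3. The endpoint satisfies
$$\|(\sqrt\mu-m_1)_+\|+\|(h_1)_+\|\le C\mu^{2/3},\qquad\|h_1\|\le C\mu^{-1/3},\qquad|\mathbb E[m_1h_1]|\le C\mu^{1/6}.$$

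The next two lemmas turn this flow into finitely many queries.

**Lemma 2 (Discretization).** Take the flow of Lemma 1 and put $\lambda=-h_0-v_0m_0$. For every $\delta>0$, there are a plan and an element $m$ of its span with
$$\|m-m_1\|\le\delta,\qquad\|\mathcal Jm-\lambda-h_1\|\le\delta .$$

**Lemma 3 (State evolution).** Let $m$ lie in the span of a plan, and let $\delta>0$. There are a polynomial plan of the same length and coefficients $(c_r)$ such that, with high probability, the empirical law of $(z_0,Jz_0)$ on each side is within $\delta$ of the law of $(m,\mathcal Jm)$ in 2-Wasserstein distance.

The last lemma passes from mean-square bounds to bounds on every coordinate.

**Lemma 4 (Repair).** There is $c_1>0$ such that, with high probability, the following holds for all $z_0$, $b$ and $\theta>0$. If $\|(Hz_0-b)_+\|_2\le c_1\theta\sqrt n$, then Step 4 ends at a vector $z$ with
$$Hz\le b+3\theta\mathbf 1,\qquad\|z-z_0\|_2\le\theta\sqrt n .$$

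**Theorem 1 (Main result).** Under Assumption 1, there is $D=D(\kappa)$ with the following property. For every $\varepsilon>0$, Algorithm 1 with suitable input returns, with high probability, a $D$-diffuse pair with
$$\operatorname{gap}(x,y)\le\varepsilon/\sqrt n .$$
It makes $2K+O(\log n)$ gradient queries, where $K$ depends on $\varepsilon$ and the payoff law but not on $n$.

**Remark 1.** For fixed $\varepsilon$, the algorithm uses $O(n^2\log n)$ arithmetic operations, nearly linear in the size of the game. Before time $t^*$ it is ordinary approximate message passing. Afterwards it also uses the noise $N$, which it extracts from products with $J^\top$.

### 3.3 A lower bound for own-gradient methods

The products with $J^\top$ cannot be avoided.

**Theorem 2.** Let Assumption 1 hold with jointly Gaussian payoffs, and fix $D\ge1$. There are $\varepsilon_0,c_0>0$ such that any randomized algorithm making at most $c_0n$ own-gradient queries has probability $o(1)$ of returning a $D$-diffuse pair with gap at most $\varepsilon_0/\sqrt n$.

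**Remark 2.** The algorithm may use unlimited computation and may pool the two players' observations. Since $n$ queries reveal the game, the order of the bound is optimal among algorithms of this kind. Together, the theorems separate the two oracles exponentially for every $\kappa\in(0,1)$.

## 4 Application examples

**Example 1 (Transaction fees).** Let $M$ have i.i.d. symmetric sub-Gaussian entries, distributed as $X$, with $|X|$ nonconstant. Charging a fee $\rho\in(0,1]$ on each payment gives
$$A=(1-\tfrac\rho2)M-\tfrac\rho2|M|,\qquad B=-(1-\tfrac\rho2)M-\tfrac\rho2|M|,$$
where the absolute value is entrywise. Since $X$ and $|X|$ are uncorrelated, normalization gives Assumption 1 with
$$\kappa=\frac{(2-\rho)^2\,\mathbb EX^2-\rho^2\operatorname{Var}|X|}{(2-\rho)^2\,\mathbb EX^2+\rho^2\operatorname{Var}|X|}\in(0,1).$$
Theorem 1 therefore applies to every fee.

**Example 2 (Cooperation incentives).** Let $A=M+\tau M'$ and $B=-M+\tau M'$, where $M,M'$ are independent with i.i.d. standardized sub-Gaussian entries. Then $\kappa=(1-\tau^2)/(1+\tau^2)$, so Theorem 1 applies for all $\tau\in(0,1)$.

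## 5 Conclusions, limitations, and future work

Random near-zero-sum games can be solved to any fixed accuracy on their natural scale without monotonicity. Whether this takes logarithmically or linearly many queries depends on access to the cross gradients.

The results have three limitations.

- The constant $K$ comes from a compactness argument, and we give no explicit bound on it.
- The guarantee concerns the Nash gap in dense random games. It does not cover distance to an exact equilibrium, or the sparse matrices in the experiments of Luo, Stich and Chatterjee.
- Theorem 2 is proved for Gaussian payoffs and diffuse outputs.

Polynomial dependence on $1/\varepsilon$ and exact equilibria remain open.

## Appendix A. Related work

**Incremental algorithms.** Building a solution from small orthogonal increments is due to Subag (2021) and Montanari (2019). El Alaoui, Montanari and Sellke (2021) developed the method through stochastic control, and Montanari and Subag (2023) applied it to random equations. The link between constrained martingales and curvature flow appears in Soner and Touzi (2003). Our contribution is the coupled system (2)–(5), and the proof that it has a solution for every negative correlation.

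**Message passing.** Lemma 3 uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), and the moment method of Bayati, Lelarge and Montanari (2015). Gueddari, Hachem and Najim (2024) use message passing with correlated entries to study equilibria in a regime where they are unique. The repair step adapts the truncation iteration of Lyubarskii and Vershynin (2010). Theorem 2 is close in spirit to the first-order lower bounds of Celentano, Montanari and Wu (2020).

**Other results on games.** Cosson and Massoulié (2026) study the value of random zero-sum games. In the worst case, even constant accuracy requires quasi-polynomial time under hypotheses on PPAD (Rubinstein, 2016; Golowich, 2026).

## Appendix B. Proof details

### B.1 Proof of Lemma 1

**Step 1: the flow for a given path.** The slope $a=\partial_hF$ should satisfy
$$\partial_ta+\partial_h\Big(\frac{\partial_ha}{2Q_t(a)}\Big)=0,\qquad a(1,\cdot)=\mu+\varphi'/\mu .$$

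We use the following case of Ladyzhenskaya, Solonnikov and Ural'tseva (1968, Theorem V.8.1). Let $\mathcal A(t,u)$ be bounded above and below by positive constants. Suppose it is smooth in $u$ with bounded derivatives, and that it and its $u$-derivatives are Lipschitz in $t$. Then $\partial_tu=\partial_h(\mathcal A\,\partial_hu)$, with initial data in $C_b^3(\mathbb R)$, has a unique solution in a parabolic Hölder space $C^{1+\alpha/2,\,2+\alpha}([0,1]\times\mathbb R)$. Its norm is bounded in terms of these data.

Apply this in reversed time. The maximum principle keeps $a$ in $[\mu,\mu+1/\mu]$, so $Q_t$ may be modified outside that interval. Integrating $a$ in $h$, with a suitable time-dependent constant, gives a solution $F$ of (2). The map $F(0,\cdot)$ is an increasing bijection of $\mathbb R$.

We need a bound on $\partial_ha$ that does not depend on the path, and use Kruzhkov's (1967) doubling argument. In reversed time,
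$$\partial_ta=\frac1{2Q}\Big(\partial_h^2a-\frac{Q'}Q(\partial_ha)^2\Big).$$
Here $|Q'/Q|\le2$, because $(v+\omega a)^2\le\omega Q$ and $Q\ge1$. Choose $L=L(\mu)$ so large that $\psi(r)=\frac13\log(1+Lr)$ is a modulus of continuity for the initial data.

Suppose $a(t,h)-a(t,h')-\psi(|h-h'|)$ has a positive supremum. After passing to a limit of translates of $a$, the supremum is attained at some $t>0$ and $h\ne h'$. There both first space derivatives have modulus $\psi'$, and
$$\partial_h^2a(t,h)\le\psi''=-3\psi'^2,\qquad\partial_h^2a(t,h')\ge3\psi'^2 .$$
Hence $\partial_ta(t,h)<0<\partial_ta(t,h')$, which is impossible at a maximum. Thus $|\partial_ha|\le L$.

Return to forward time. The equation for $h$ has bounded coefficients that are Lipschitz in $h$, so it has a unique strong solution. Itô's formula gives, for $f\in C^2$,
$$\frac d{dt}\mathbb Ef(a_t)=\mathbb E\Big[\frac{(\partial_ha)^2}{2Q^2}\,(Q_tf')'(a_t)\Big].\tag{6}$$

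**Step 2: updating the path.** For each $t$, maximize
$$\Lambda_t(v,\omega)=\mathbb E\log(1+2va_t+\omega a_t^2)-\omega-(\kappa^{-1}-1)v^2$$
over the convex set $\{v\ge0,\ \omega\ge v^2\}$. This function is concave and tends to $-\infty$ at infinity. In the variables $v$ and $e=\omega-v^2$, it equals
$$\mathbb E\log\big((1+va_t)^2+ea_t^2\big)-e-v^2/\kappa .$$
Its $v$-derivative is positive at $v=0$. With $Q$ evaluated at the maximizer, the optimality conditions are therefore
$$v=\kappa\,\mathbb E\frac{a(1+va)}Q,\qquad\mathbb E\frac{a^2}Q\le1,\qquad e\Big(1-\mathbb E\frac{a^2}Q\Big)=0.\tag{7}$$
If $e>0$, then $\omega=\mathbb E[\omega a^2/Q]<1$. If $e=0$, then $\omega=v^2=\kappa\,\mathbb E[va/(1+va)]<1$. So the maximizer lies in $\mathcal K$.

The negative Hessian of $\Lambda_t$ in the direction $(\dot v,\dot\omega)$ is
$$\mathbb E\frac{a^2(2\dot v+a\dot\omega)^2}{Q^2}+2(\kappa^{-1}-1)\dot v^2 .$$
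Since $a\in[\mu,\mu+1/\mu]$, this is uniformly positive definite on $\mathcal K$. By (6), $\nabla\Lambda_t$ is Lipschitz in $t$, uniformly on $\mathcal K$. Hence the maximizer is unique and $L'$-Lipschitz in $t$, where $L'$ depends only on $\mu$ and $\kappa$.

**Step 3: a fixed point.** Fix $c\in(0,1)$, to be chosen in Step 5. Let $\mathcal P$ be the set of $L'$-Lipschitz paths in $\mathcal K$. It is convex, and compact in the uniform norm.

Define a self-map of $\mathcal P\times[c,1]$. It replaces the path by the maximizer from Step 2, and replaces $m_0$ by the projection of $m_0+1-\Psi(1)$ onto $[c,1]$.

This map is continuous. If the inputs converge, the Hölder bounds and uniqueness give locally uniform convergence of $a$ and $F$. Then $h_0$ converges, and stability of Lipschitz stochastic equations gives convergence of $h_t$ in $L^2$. The maximizers and $\Psi(1)$ converge as well.

Schauder's theorem gives a fixed point. At it, (7) becomes (5). Since $\Psi(1)\ge m_0^2$, either $\Psi(1)=1$, or
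$$m_0=c\quad\text{and}\quad\Psi(1)>1.\tag{8}$$

**Step 4: endpoint estimates.** These hold in both cases, with constants depending on $c$. By (5), $\|m_1\|^2\le2$. By (4), $d[h]\le dt$, so $\mathbb E(h_1-h_0)^4\le3$. Also,
$$m_0=\sqrt\mu+\mu h_0+\mathbb E\varphi(h_1)/\mu,\qquad h_+-\mu\le\varphi(h)\le h_+ .$$

If $h_0\ge0$, Jensen's inequality gives $h_0\le2\mu$. If $h_0<0$, then $(h_1)_+\le(h_1-h_0)^4/|h_0|^3$, so $c\le\sqrt\mu+3/(\mu|h_0|^3)$. In either case, $\|h_1\|=O(\mu^{-1/3})$.

Next, $\varphi(h_1)=\mu(m_1-\sqrt\mu-\mu h_1)$ gives $\|(h_1)_+\|=O(\mu)$. Also $(\sqrt\mu-m_1)_+\le\mu|h_1|$. Finally,
$$\mathbb E[m_1h_1]=\sqrt\mu\,h_0+\mu\,\mathbb Eh_1^2+\mathbb E[h_1\varphi(h_1)]/\mu=O(\mu^{1/6}).$$
This proves part 3.

**Step 5: excluding (8).** Write $c=\sqrt2\,e^{-\ell^2/4}$, and suppose (8) holds along a sequence $\mu\to0$.

Let $p=(m_1)_+$. By Step 4, $\|p-m_1\|=o(1)$, so $\mathbb Ep=c+o(1)$. For any standard Gaussian $G$ and any $s>0$, Jensen and Cauchy–Schwarz give
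$$\exp\Big(s\,\frac{\mathbb E[pG]}{\mathbb Ep}\Big)\le\frac{\mathbb E[pe^{sG}]}{\mathbb Ep}\le\frac{\sqrt2\,e^{s^2}}{\mathbb Ep}.$$
Taking $s=\ell/2$ yields
$$\mathbb E[m_1G]\le c\ell+o(1).\tag{9}$$

By (3) and (5),
$$\mathbb E\,d[m,Z]=\chi\,dt,\qquad\mathbb E\,d[m,N]=\eta\Psi'\,dt=\eta\,dt.\tag{10}$$
Put $\Sigma^2=\int_0^1(\chi^2+\eta^2)\,dt$. Apply (9) to $Z_1$ and to $\Sigma^{-1}\int_0^1(\chi\,dZ+\eta\,dN)$. This shows that both $\int_0^1\chi\,dt$ and $\Sigma$ are at most $c\ell+o(1)$.

We now estimate $h_0$ in two ways. First,
$$\mathbb E[m_1h_1]-ch_0=\int_0^1\mathbb E\frac aQ\,dt=\int_0^1\big((1-\kappa)\chi+v(1-\Psi')\big)\,dt .$$
Under (8), $\int_0^1(1-\Psi')\,dt\le c^2$. Hence
$$-h_0\le(1-\kappa)\ell+c+o(1).$$

Second, (3) and (4) give
$$\|h_1-h_0-Z_1\|^2=\int_0^1(v^2+\eta^2)\Psi'\,dt\le\Sigma^2 .$$
Therefore $\|(Z_1+h_0)_+\|\le c\ell+o(1)$.

Combining the two estimates and letting $\mu\to0$ gives
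$$\big\|\big(Z_1-(1-\kappa)\ell-c\big)_+\big\|\le\sqrt2\,\ell\,e^{-\ell^2/4}.$$
The left side is at least $\exp\big(-(1-\kappa)^2\ell^2/4-O(\ell)\big)$. Since $\kappa>0$, the inequality fails for large $\ell$. Fix such an $\ell$. Then $\Psi(1)=1$ for all small $\mu$.

**Step 6: the two phases.** Consider a component of the relatively open set $\{t:\Psi'(t)<1\}$. On it, $\eta=0$, and
$$Q_t(a)=(1+v_ta)^2,\qquad v_t=\kappa\,\mathbb E\frac{a_t}{1+v_ta_t}.$$
For $f(a)=a/(1+v_ta)$, we have $Q_tf'=1$, so the right side of (6) vanishes. Differentiating the equation for $v$ therefore gives $\dot v=-\kappa\Psi'\dot v$ almost everywhere. Thus $v$ is constant on the component.

Now $\Psi'=\mathbb Ef(a_t)^2$ and $(Q(f^2)')'=2f'>0$. By (6), $\Psi'$ is nondecreasing on the component. Its left endpoint consequently also satisfies $\Psi'<1$, and must be $0$.

So $\{\Psi'<1\}$ is an initial interval. It is nonempty because $\Psi(0)>0$ and $\Psi(1)=1$. Let $t^*$ be its right endpoint. Part 2 follows from
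$$\Psi(t)-t=\int_t^1(1-\Psi'(s))\,ds .\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Take a partition $0=t_0<\dots<t_{q+1}=1$, and put $\delta_k=t_{k+1}-t_k$. Let $\Delta_k$ denote the increment over $[t_{k-1},t_k]$. Set $\Delta_0m=m_0$, and let $\Delta_0w$ be a seed Gaussian independent of $Z,N$.

By (4), the variables
$$p_k=\frac{\Delta_km}{\|\Delta_km\|},\qquad p'_k=\frac{\Delta_kw}{\|\Delta_kw\|}\qquad(0\le k\le q)$$
are orthonormal. Order them as $p_0,p_0',p_1,p_1',\dots$, and attach Gaussian pairs as follows.

- The variable $\xi$ attached to $p_k$ is $\Delta_{k+1}Z/\sqrt{\delta_k}$.
- The variable $\xi'$ attached to $p'_k$ is $\Delta_{k+1}N/\sqrt{\delta_k}$.
- The other member of each pair is $-\kappa$ times the given one, plus independent Gaussian noise.

Include in the seed the Brownian bridges of $Z$ and $N$ between partition points. Then $p_k,p'_k$ depend only on the seed and earlier pairs, so they form a plan.

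Take $m=m_{t_q}=\sum_k\|\Delta_km\|\,p_k$. The definition of $\mathcal J$ gives $\mathcal Jm=\sum_{k=0}^qT_k$, where
$$T_k=\frac{\|\Delta_km\|}{\sqrt{\delta_k}}\Delta_{k+1}Z-\frac{\kappa\,\mathbb E[m\,\Delta_{k+1}Z]}{\sqrt{\delta_k}}\,p_k+\frac{\mathbb E[m\,\Delta_{k+1}N]}{\sqrt{\delta_k}}\,p_k' .$$

Choose the partition as follows. Set $t_{k+1}=\Psi(t_k)$ for $k<k_0$. Since $\Psi$ is strictly increasing, Lemma 1 shows that $t_{k_0}\uparrow t^*$ as $k_0\to\infty$. Then set $t_{k_0+1}=t^*$. If $t^*<1$, divide $[t^*,1]$ into equal steps.

For $k\notin\{k_0,k_0+1,q\}$, this gives $\|\Delta_km\|^2=\delta_k$. Let $\bar v_k,\bar\eta_k$ be the averages of $v,\eta$ over $[t_k,t_{k+1}]$. We have $\bar\eta_0=0$, and $\|\Delta_kw\|=\|\Delta_km\|$ for $k\ge1$. For these indices, (5) and (10) therefore give
$$T_k=\Delta_{k+1}Z-\bar v_k\Delta_km+\bar\eta_k\Delta_kw .$$
For the at most three remaining indices, both sides tend to zero in $L^2$ as $k_0\to\infty$ and the equal steps shrink.

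The functions $v,\eta$ are continuous, and are constant on $[0,t^*]$. Hence $m\to m_1$, and by (3),
$$\mathcal Jm\to Z_1-v_0m_0-\int_0^1v\,dm+\int_0^1\eta\,dw=h_1+\lambda$$
in $L^2$. $\blacksquare$

### B.3 Proof of Lemma 3

Polynomials in finitely many Gaussian variables are dense in $L^2$, and Gram–Schmidt orthonormalization preserves the dependence required of a plan. We may therefore assume that the plan is polynomial and that $m=\sum_rc_re_r$.

It suffices to show that, on each side, all empirical moments of $(\boldsymbol\zeta,\boldsymbol\xi,\boldsymbol\xi')$ converge in probability to those of $(\zeta,\xi,\xi')$. Gaussian laws are determined by their moments. So this implies Wasserstein convergence of every polynomial image, including $(z_0,Jz_0)$.

**Gaussian payoffs.** Write
$$A=\sqrt n(\alpha_+G^++\alpha_-G^-),\qquad B=\sqrt n(\alpha_+G^+-\alpha_-G^-),\qquad\alpha_\pm^2=(1\mp\kappa)/2,$$
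where $G^\pm$ have independent $N(0,1/n)$ entries. Let $o(1)$ denote a vector that tends to zero in probability in every normalized $\ell_p$ norm, $p<\infty$.

We prove by induction that there are standard Gaussian vectors $g_r^\pm,\tilde g_r^\pm$, independent of each other and of the seeds, such that
$$G^\pm\mathbf e_r^2=g_r^\pm+\sum_{j<r}\langle\tilde g_j^\pm,\mathbf e_r^2\rangle\,\mathbf e_j^1+o(1),\qquad(G^\pm)^\top\mathbf e_r^1=\tilde g_r^\pm+\sum_{j<r}\langle g_j^\pm,\mathbf e_r^1\rangle\,\mathbf e_j^2+o(1),\tag{11}$$
$$\boldsymbol\xi_r=\big(\alpha_+g_r^++\alpha_-g_r^-,\ \alpha_+\tilde g_r^+-\alpha_-\tilde g_r^-\big)+o(1),\tag{12}$$
and such that $\boldsymbol\xi_r'$ is given by (12) with the sign of $\alpha_-$ reversed.

Assume this for indices below $r$. By the law of large numbers, $\mathbf e_1,\dots,\mathbf e_r$ are asymptotically orthonormal on each side and have bounded empirical moments. Exact orthonormalization changes them by linear combinations with vanishing coefficients.

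Condition on the earlier products with $G^\pm$ and their transposes. Each matrix is then known on the queried left and right subspaces, and is a fresh Gaussian matrix on their orthogonal complements. Consequently, $G^\pm\mathbf e_r^2$ equals
$$\sum_{j<r}\langle(G^\pm)^\top\mathbf e_j^1,\mathbf e_r^2\rangle\,\mathbf e_j^1$$
plus a fresh Gaussian vector, up to $o(1)$. Projecting that vector off finitely many directions changes it only by $o(1)$.

The induction hypothesis and orthogonality now give the first formula in (11). The second follows in the same way; its additional coefficient $\langle G^\pm\mathbf e_r^2,\mathbf e_r^1\rangle$ tends to zero.

Combine the formulas for $G^+$ and $G^-$. By the law of large numbers, the resulting sums are, up to $o(1)$, the terms subtracted in Step 2 of the algorithm. This proves (12) and its counterpart. The law of large numbers then gives the required moments.

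**General payoffs.** Expand an empirical moment on one side. It is a fixed linear combination of expressions
$$X_T=\frac1n\sum_{\phi}\ \prod_{(u,u')\in E(T)}J_{\phi(u)\phi(u')}\prod_{u\in V(T)}f_u(\zeta_{\phi(u)}).$$
Here $T$ is a finite tree with oriented edges, the $f_u$ are polynomials, and $\phi$ maps adjacent vertices to opposite sides, with the root on the given side.

Group the maps $\phi$ by which vertices they identify. A nonzero expectation requires every edge of the connected quotient graph to have multiplicity at least two. The quotient then has at most $|E(T)|/2+1$ vertices. Equality holds only if it is a tree with every multiplicity equal to two.

The edge factors contribute $O(n^{-|E(T)|/2})$. So only these double trees survive in the limit, and their contribution depends on the payoff law only through its second moments.

In $\mathbb EX_T^2$, maps whose two images meet contribute $O(1/n)$ by the same count. Maps with disjoint images contribute $(\mathbb EX_T)^2+O(1/n)$. Thus $X_T$ converges in probability to the same constant as in the Gaussian case. $\blacksquare$

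### B.4 Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** We use the standard operator norm and restricted isometry bounds for matrices with i.i.d. standardized sub-Gaussian entries (Vershynin, 2012). With high probability, $\|J\|=O(1)$. Moreover, for fixed small $\alpha$, every submatrix of $J$ or $JJ^\top-\mathrm{Id}$ with at most $\alpha n$ rows and columns has norm $O(\sqrt{\alpha\log(1/\alpha)})$.

Fix $\alpha$ so that every such submatrix of $\mathrm{Id}-HH^\top$ has norm at most $1/2$. Put
$$r_k=\big(Hz_k-b-(2-2^{-k})\theta\mathbf 1\big)_+ .$$
We claim that $r_k$ has at most $\alpha n$ nonzero entries, and that $\|r_k\|_2\le2^{-k}c_1\theta\sqrt n$.

For $k=0$, this holds if $c_1^2\le\alpha$. For the induction step, coordinatewise,
$$r_{k+1}\le\big((\mathrm{Id}-HH^\top)r_k-2^{-k-1}\theta\mathbf 1\big)_+ .$$
So $r_{k+1}$ has at most $4c_1^2\|\mathrm{Id}-HH^\top\|^2n\le\alpha n$ nonzero entries when $c_1$ is small. The submatrix bound then gives $\|r_{k+1}\|_2\le\|r_k\|_2/2$.

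At the last iterate, $\|r_k\|_\infty\le\theta$, so $Hz\le b+3\theta\mathbf 1$. The total displacement is at most $2c_1\|H\|\theta\sqrt n\le\theta\sqrt n$. $\blacksquare$

**Proof of Theorem 1.** Take $\mu$ small, and apply Lemmas 2 and 3 with $\delta=\mu$. With high probability, the empirical law of $(z_0,Jz_0-\lambda\mathbf 1)$ on each side is within $3\mu$ of the law of $(m_1,h_1)$.

By Lemma 1, $\|(Hz_0-b)_+\|_2=O(\mu^{2/3}\sqrt n)$. Lemma 4 therefore applies with $\theta=O(\mu^{2/3})$. Its output satisfies
$$z\ge(\sqrt\mu-3\theta)\mathbf 1>0,\qquad Jz\le(\lambda+3\theta)\mathbf 1,\qquad\|z-z_0\|\le\theta .$$

Since $\mathbb Em_1=m_0\ge c$ and $\|m_1\|=1$, both side means of $z$ are at least $c/2$, and $\|z\|\le2$. The output is thus $(6/c)$-diffuse.

Finally, $\|Jz_0-\lambda\mathbf 1\|=O(\mu^{-1/3})$, so
$$\langle z,(\lambda+3\theta)\mathbf 1-Jz\rangle=-\mathbb E[m_1h_1]+O(\mu^{1/3})=O(\mu^{1/6}).$$
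By (1), the gap is $O(\mu^{1/6}/\sqrt n)$, with a constant independent of $\mu$. Choose $\mu$ small enough. Step 2 costs at most $2K$ queries, and Step 4 costs $O(\log n)$. $\blacksquare$

### B.5 Proof of Theorem 2

We choose small positive constants in the order $\gamma,\alpha,\sigma_1,\varepsilon_0,c_0$. Below, $C$ denotes an absolute constant.

For a side $\ell\in\{1,2\}$, let $\ell'$ be the other side. Write the blocks $J_1=A/\sqrt n$ and $J_2=B^\top/\sqrt n$ as
$$J_\ell=M_\ell+\sqrt{1-\kappa}\,W_\ell,\qquad M_1=\sqrt\kappa\,M,\qquad M_2=-\sqrt\kappa\,M^\top,$$
where $M,W_1,W_2$ have independent $N(0,1/n)$ entries.

Fix the algorithm's randomness, reveal $M$ to it, and append its output as a last query. Orthonormalize the queries on each side, inserting an arbitrary new direction whenever a query is redundant. This gives $e_1^\ell,\dots,e_T^\ell$, with $T\le c_0n+1$.

Let $\mathcal F_t$ be generated by $M$ and the vectors $g_j^\ell=W_\ell e_j^{\ell'}$ for $j\le t$. Then $e_t^\ell$ is $\mathcal F_{t-1}$-measurable, and $g_t^1,g_t^2$ are fresh standard Gaussian vectors.

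**Step 1: properties of the matrices.** With high probability, the matrices $M,W_\ell,J_\ell$ have norm at most $3$, and the following two statements hold.

(a) Every square submatrix of $M$ of order at least $n/(8D^2)$ has at least $\gamma n$ singular values below $CD\gamma$.

(b) For some $\tau=\tau(\alpha)>0$, we have $\|(J_\ell u-\lambda\mathbf 1)_I\|\ge\tau\|u\|$ whenever $\lambda\in\mathbb R$, $u$ is supported on $P$, and $|I|\ge|P|+\alpha n$. Restrictions to $I$ are extended by zero to $\mathbb R^n$.

For (a), Szarek (1991, Theorem 1.2) shows that a $p\times p$ standard Gaussian matrix has at least $d$ singular values below $Cd/\sqrt p$, for $d\le p/2$, except with probability $Ce^{-d^2/C}$. Take $d=\lceil\gamma n\rceil$ and a union bound over the at most $4^n$ submatrices.

For (b), project out the constant vector and use a $\tau$-net of the unit sphere on $P$. The Gaussian small-ball bound and a union bound give failure probability at most $C^n\tau^{\alpha n-1}$. This tends to zero for small $\tau$.

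**Step 2: structure of a successful output.** Suppose the algorithm succeeds. Put $z^1=nx$, $z^2=ny$, and
$$s^\ell=\lambda_\ell\mathbf 1-J_\ell z^{\ell'},\qquad\lambda_\ell=\max_i(J_\ell z^{\ell'})_i .$$
Then $s^\ell\ge0$, $1\le\|z^\ell\|\le D$, and $\sum_\ell\langle z^\ell,s^\ell\rangle\le\varepsilon_0$.

Consider $\lceil2/\alpha\rceil$ scales, with $\sigma_{j+1}=\sigma_j^4$. The intervals $(\sigma_j^2,\sqrt{\sigma_j}]$ are disjoint. For one of these scales, say $\sigma$, at most $\alpha n$ coordinates of $(z^1,z^2)$ lie in its interval. Define
$$P_\ell=\{i:z_i^\ell>\sigma^2\},\qquad I_\ell=\{i:z_i^\ell>\sqrt\sigma,\ s_i^\ell\le\sigma^2\}.$$
Take $\varepsilon_0\le\alpha\sigma_j^{5/2}$ for all $j$. Then $|P_\ell\setminus I_\ell|\le2\alpha n$. Since $z^\ell$ has mean $1$, Cauchy–Schwarz gives $|I_\ell|\ge n/(8D^2)$.

Apply (b) to the restriction of $z^\ell$ to $P_\ell$. This vector has norm at least $1/2$, and its residual on $I_{\ell'}$ is at most $4\sigma^2<\tau/2$. Hence $|I_{\ell'}|<|P_\ell|+\alpha n$. It follows that, for both sides,
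$$|P_{\ell'}|\le|I_\ell|+5\alpha n.\tag{13}$$

**Step 3: the output is predictable before its last fluctuation.** Round the coefficients of $z^\ell$ in the basis $(e_j^\ell)$ to a point $\hat c^\ell$ of a fixed $\sigma^2$-net of the ball of radius $D$. There are at most $(3D/\sigma^2)^{2T}$ choices of $\hat c=(\hat c^1,\hat c^2)$.

Let $t\ge1$ be the first index such that $\sum_{j>t}(\hat c_j^\ell)^2\le\sigma^2$ on both sides. Choose $\ell$ with $\sum_{j\ge t}(\hat c_j^{\ell'})^2>\sigma^2$. For fixed $\hat c$, we have two facts.

- The vectors $\tilde z^k=\sum_{j\le t}\hat c_j^ke_j^k$, for $k=1,2$, are $\mathcal F_{t-1}$-measurable. On success, $\|z^k-\tilde z^k\|\le2\sigma$.
- The vector $\Gamma=\sum_{j\ge t}\hat c_j^{\ell'}g_j^\ell$ is independent of $\mathcal F_{t-1}$. It has i.i.d. Gaussian entries of variance at least $\sigma^2$.

At most $64\sigma n\le\alpha n$ coordinates satisfy $|z_i^k-\tilde z_i^k|>\sqrt\sigma/4$. So $I_k$ and $P_k$ each differ from $\{i:\tilde z_i^k>\sqrt\sigma/2\}$ in at most $3\alpha n$ places. Given $\mathcal F_{t-1}$ and $\hat c$, the pair $(I,P)=(I_\ell,P_{\ell'})$ thus has at most $e^{C\alpha\log(1/\alpha)n}$ possible values.

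**Step 4: that fluctuation cannot be absorbed.** Restrict the definition of $s^\ell$ to $I$. This gives
$$\sqrt{1-\kappa}\,\Gamma_I=f+\lambda_\ell\mathbf 1_I-(M_\ell)_{IP}\,(z^{\ell'}-\tilde z^{\ell'})_P+r,\qquad\|r\|\le7\sigma^2,\tag{14}$$
where $f$ is determined by $\mathcal F_{t-1}$, $\hat c$, $I$ and $P$.

Take a square submatrix of $M_\ell$ of maximal order inside $I\times P$. By (a), it has a left singular subspace of dimension at least $\gamma n$ with singular values below $CD\gamma$. Intersect this subspace with the orthogonal complement of $\mathbf 1_I$ and of the omitted columns. By (13), at most $5\alpha n$ columns are omitted. The resulting subspace $V$ depends only on $M,I,P$ and has dimension at least $\gamma n/2$.

Let $\Pi_V$ be the projection onto $V$. Projecting (14) gives
$$\big\|\Pi_V\big(\sqrt{1-\kappa}\,\Gamma-f\big)\big\|\le CD\gamma\sigma .$$
Conditionally on $\mathcal F_{t-1}$, the Gaussian small-ball bound shows that this event has probability at most
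$$\Big(CD\sqrt{\gamma/(1-\kappa)}\Big)^{\gamma n/2}\le e^{-\gamma n},$$
provided $\gamma$ is small.

Take a union bound over $\sigma$, $\hat c$ and $(I,P)$. Our choices of $\alpha$ and then $c_0$ make the number of possibilities at most $e^{\gamma n/2}$ for large $n$. The probability of success is therefore $o(1)$. $\blacksquare$
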